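\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WADD}{\mathsf{WADD}}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\onecolumn

\begin{document}

\title{When Can Experiments Be Ranked? Robust Quickest Change Detection with Unknown Dependence Between Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied when each experiment reads a set of sensors, chosen from a given menu under sampling budgets. Every sensor has a known pre-change law and a least favorable post-change law, but the dependence between sensors is unknown. The minimax delay is determined to first order. It is then compared with the delay of the rule that ranks the experiments by worst-case information and detects with the best one. This rule is shown to be first-order optimal for all sensor laws if and only if the menu is the family of cliques of a Ptolemaic graph. In that case an explicit additive statistic is optimal to within a constant. For every other menu, including ``any $k$ of $m$ sensors'' with $2\le k<m$, there are sensors for which a random choice of experiment beats every fixed choice. Nevertheless, ranking never loses more than a factor of $14$, whatever the menu and the number of sensors. The reason is that a single dependence structure is nearly least favorable for all sets of sensors at once.
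\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} quickest change detection (QCD), the law of a data stream changes at an unknown time, and an alarm must follow quickly while false alarms remain rare. For known laws, the CUSUM algorithm \cite{page} solves Lorden's minimax problem \cite{lorden,moustakides}. For unknown laws, it remains minimax when it can be tuned to least favorable laws (LFLs) \cite{uvm}.

Observations often have a cost. Banerjee and Veeravalli \cite{bv} limit the fraction of time that data are collected before the change, and Lubenia and Banerjee \cite{lb1} impose such limits on several experiments. In \cite{lb2}, the latter authors let the post-change laws be unknown. They conclude that experiments should be ranked by the Kullback--Leibler (KL) divergences of their LFLs, and that the top-ranked experiment determines the optimal delay. Their uncertainty set is a product over experiments, so nature can make every experiment least favorable at the same time.

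The motivating example of \cite{lb2} has an audio sensor, a video sensor, and the option of reading both. That option requires a model of the joint law, whereas sensors are often calibrated one at a time. We therefore suppose that only the individual sensors are modeled. The uncertainty set is then no longer a product, because experiments that share sensors must be marginals of one joint law. We ask: \emph{is it still optimal to rank the experiments by their worst cases, and if not, how much can ranking lose?}

Let $J^*$ be the largest worst-case divergence of an experiment on the menu, and let $\gamma$ be the required mean time to false alarm. Our answer has three parts.
\begin{itemize}
\item The minimax delay is $(1+o(1))\log\gamma/I^*$ for a constant $I^*\ge J^*$, while ranking gives $\log\gamma/J^*+O(1)$ (Theorem~\ref{thm:opt}).
\item The equality $I^*=J^*$ holds for all sensor laws exactly when the menu consists of the cliques of a Ptolemaic graph (Theorem~\ref{thm:ptol}).
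\item In all cases, $I^*\le\min\{14J^*,\ J^*+\log(2+J^*)+3/2\}$ (Theorem~\ref{thm:univ}).
\end{itemize}
The last two parts are the main contributions.

The closest work on unknown dependence is that of de Oliveira, Ishii, and Lin \cite{oil}. They consider one decision between two states, with all sources observed. They show that the worst case is the least upper bound of the sources in Blackwell's order (see also \cite{br}), and that each binary subproblem should be assigned to its best source. Lemmas~\ref{lem:basic}(a) and~\ref{lem:fused} adapt these ideas to the logarithmic score. Experiment design raises a further issue, namely whether the worst cases of overlapping sets can coexist.

For one experiment, first-order delay under composite hypotheses is treated in \cite{mf,ramdas}, and detection with scores of pre-change mean at most one in \cite{srr}. Randomized designs go back to Chernoff \cite{chernoff}, and controlled sensing for QCD is studied in \cite{vfm,huang}. Theorem~\ref{thm:opt} builds on these ideas. Theorem~\ref{thm:ptol} is analogous to Vorob'ev's theorem on extending consistent marginals \cite{vorobev}, but requires a stronger form of acyclicity, known in database theory as $\gamma$-acyclicity \cite{fagin}. Theorem~\ref{thm:univ} is similar in spirit to couplings that are nearly optimal in total variation for all pairs of variables \cite{as}. We know of no earlier version of either theorem.

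Section~\ref{sec:prob} formulates the problem, and Section~\ref{sec:alg} gives the algorithm and an example. Section~\ref{sec:opt} determines the minimax delay. Section~\ref{sec:rank} contains the results on ranking, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:prob}

There are $m$ sensors, with readings $X^1,\dots,X^m$ in standard Borel spaces. Sensor $i$ has a known law $F_i$ before the change and an unknown law in a family $\mathcal G_i$ after it.

\begin{assumption}
\label{a1}
Each $\mathcal G_i$ contains an LFL $\bar G_i\ne F_i$. That is, $L_i=d\bar G_i/dF_i$ exists, and $G(L_i>t)\ge\bar G_i(L_i>t)$ for all $t$ and all $G\in\mathcal G_i$.
\end{assumption}

\begin{assumption}
\label{a2}
$\E_{F_i}[L_i^2]<\infty$ for each $i$.
\end{assumption}

Both assumptions are in force throughout. An \emph{environment} is a pair $(P,Q)$ of joint laws, where $P$ has marginals $F_i$ and $Q$ has marginals in the families $\mathcal G_i$. The vectors of readings are independent over time, with law $P$ before the change-point $\nu$ and law $Q$ from $\nu$ on. For a set $S$ of sensors, $X^S$ denotes its readings and $P_S,Q_S$ their laws.

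\begin{definition}
A \emph{menu} $\cS$ is a family of subsets of $\{1,\dots,m\}$ that contains all singletons and is closed under taking subsets. Its members are the \emph{experiments}. The empty set stands for idling.
\end{definition}

A policy $\Psi$ chooses $S_n\in\cS$ at time $n$, using the past and possibly independent randomization, and reads those sensors. It raises an alarm at a stopping time $\tau$ of the resulting filtration $(\mathcal F_n)$. The delay and the pre-change observation ratios (PORs) are
\begin{align*}
\WADD_{P,Q}(\Psi)&=\sup_{\nu\ge1}\esssup\E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\\
\mathsf{POR}^P_S(\Psi)&=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathsf P_\infty^P(S_k=S).
\end{align*}
As in \cite{lb1}, the POR is computed with the alarm disabled. Our lower bound does not use the POR constraints. Given budgets $\beta_S>0$, the value of the problem is
\begin{equation}
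\label{eq:prob}
\begin{split}
V(\gamma)=\inf_\Psi\ &\sup_{(P,Q)}\WADD_{P,Q}(\Psi)\\
\text{s.t. }&\E_\infty^P[\tau]\ge\gamma,\quad \mathsf{POR}_S^P(\Psi)\le\beta_S\quad\text{for all $P$ and all nonempty $S\in\cS$.}
\end{split}
\end{equation}

To compare experiments, we associate with any pair of laws $Q\ll P$, with $L=dQ/dP$, its \emph{profile}
$$C(t)=\E_P(L-t)^+=\sup_A\{Q(A)-tP(A)\},\qquad t\ge0.$$
We use three standard facts \cite{blackwell,torgersen}.
\begin{itemize}
\item[(F1)] The profiles are exactly the convex functions with $(1-t)^+\le C(t)\le1$ and $C(\infty)=0$. Moreover, $P(L>t)=-C'(t+)$ and $Q(L>t)=C(t)-tC'(t+)$.
\item[(F2)] (Blackwell's theorem.) One pair can be \emph{garbled} into another, meaning that a single Markov kernel maps both of its laws to those of the other, if and only if its profile is pointwise at least as large.
\item[(F3)] $D(Q\|P)=\int_0^\infty[C(t)-(1-t)^+]\,dt/t$.
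\end{itemize}

Let $C_i$ be the profile of $(F_i,\bar G_i)$. For nonempty $S$, the function $C_S=\max_{i\in S}C_i$ is a profile by (F1). Define
\begin{equation}
\label{eq:J}
J(S)=\int_0^\infty\frac{C_S(t)-(1-t)^+}{t}\,dt,\qquad
J^*=\max_{S\in\cS}J(S),\qquad
I^*=\inf_{(P,Q)}\max_{S\in\cS}D(Q_S\|P_S),
\end{equation}
where $J(\varnothing)=0$ and the infimum is over environments.

\begin{lemma}
\label{lem:basic}
(a) For nonempty $S$, the minimum of $D(Q_S\|P_S)$ over environments is $J(S)$. An environment attains it if and only if $(P_S,Q_S)$ has profile $C_S$.

(b) The infimum defining $I^*$ is attained, and $0<J^*\le I^*<\infty$.
\end{lemma}

\begin{IEEEproof}
(a) We may assume $Q_S\ll P_S$. By Assumption~\ref{a1}, $Q(L_i>t)-tP(L_i>t)\ge C_i(t)$. Hence the profile of $(P_S,Q_S)$ is at least $C_S$. The lower bound and the equality condition follow from (F3) and continuity. To attain the bound, take an observation with profile $C_S$ and garble it into $(F_i,\bar G_i)$ for each $i\in S$, using independent noise. The joint profile is at most $C_S$ by (F2). The other sensors can be added independently.

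(b) Let $\mathcal P'$ be the set of laws on $[0,\infty]^m$ whose $i$th marginal is the $F_i$-law of $L_i$. Let $\mathcal Q'$ be the set of laws whose $i$th marginal stochastically dominates the $\bar G_i$-law of $L_i$. Both sets are convex and weakly compact. By lower semicontinuity, $\max_SD(Q_S\|P_S)$ has a minimum $I'$ on $\mathcal P'\times\mathcal Q'$. Data processing gives $I'\le I^*$, and independent sensors show that $I^*<\infty$.

As in (a), the $i$th marginal pair of a minimizer has profile at least $C_i$. Garble each coordinate separately into $(F_i,\bar G_i)$. This gives an environment in which every experiment has divergence at most $I'$. Thus $I'=I^*$ is attained. The inequalities $0<J^*\le I^*$ follow from (a) and $\bar G_i\ne F_i$.
\end{IEEEproof}

\section{Robust Algorithms Under Unknown Dependence}
\label{sec:alg}

\subsection{Designs and the Detection Algorithm}

\begin{definition}
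A \emph{design} is a probability vector $w$ on $\cS$, together with scores $\Lambda_S(X^S)\ge0$. Write $\Lambda$ for the score of an experiment drawn independently from $w$. The design has \emph{rate} $\mu>0$ if there is a $K<\infty$ such that, in every environment,
\begin{itemize}
\item[(i)] $\E_P[\Lambda]\le1$;
\item[(ii)] under $Q$, possibly on a larger probability space, there is a variable $\eta\le\log\Lambda$ with $\E[\eta]\ge\mu$ and $\E[e^{|\eta|}]\le K$.
\end{itemize}
\end{definition}

\begin{algorithm}
\label{alg}
Fix a design of rate $\mu$, a threshold $A>0$, and an integer $N\ge1$.
\begin{enumerate}
\item Start a test with $Z_0=0$. At its $k$th step, draw $S$ from $w$, perform that experiment, and set $Z_k=Z_{k-1}+\log\Lambda_S$.
\item If $Z_k\ge A$, raise the alarm.
\item Otherwise, if $Z_k<k\mu/2$, abandon the test, idle for $N$ slots, and start a new test. If neither condition holds, continue the test.
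\end{enumerate}
\end{algorithm}

Idling after an unsuccessful test follows \cite{bv}. The lower boundary is sloped because (i) does not give $\log\Lambda$ a pre-change drift bounded away from zero.

\subsection{An Explicit Score for a Fixed Experiment}

Fix a nonempty $S$. Among the sensors of $S$ that maximize $C_i(t)$, let $i(t)$ be the one with the largest right derivative at $t$, breaking any remaining tie by the least index. Put $T_i=\{t\ge0:i(t)=i\}$, write $|\cdot|$ for Lebesgue measure, and define
\begin{equation}
\label{eq:fused}
\Lambda_S=\sum_{i\in S}\bigl|T_i\cap[0,L_i)\bigr|=\int_0^\infty\one\{L_{i(t)}>t\}\,dt.
\end{equation}

\begin{lemma}
\label{lem:fused}
The design that always chooses $S$ and uses \eqref{eq:fused} has rate $J(S)$.
\end{lemma}

\begin{IEEEproof}
Let $(P^\vee,Q^\vee)$ have profile $C_S$ and likelihood ratio $L$. At $t$, the functions $C_S$ and $C_{i(t)}$ have the same value and right derivative. By (F1),
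$$F_{i(t)}(L_{i(t)}>t)=P^\vee(L>t),\qquad\bar G_{i(t)}(L_{i(t)}>t)=Q^\vee(L>t).$$
Integrating the first identity gives $\E_P[\Lambda_S]=1$ for every $P$.

Under $Q$, Assumption~\ref{a1} lets us construct $\bar L_i\le L_i$ having the $\bar G_i$-law of $L_i$. Put $B=\{t\ge0:\bar L_{i(t)}>t\}$ and $\eta=\log|B|\le\log\Lambda_S$. Among sets of a given measure, an initial interval maximizes the integral of a decreasing weight. Therefore
$$e^{-\eta}\le\int_0^\infty\frac{\one\{t\notin B\}}{t^2}\,dt,\qquad
\eta\ge\int_1^\infty\frac{\one\{t\in B\}}{t}\,dt-\int_0^1\frac{\one\{t\notin B\}}{t}\,dt.$$
The event $\{t\in B\}$ has probability $Q^\vee(L>t)$. Taking expectations gives $\E[e^{-\eta}]\le\E_{Q^\vee}[1/L]\le1$ and $\E[\eta]\ge\E_{Q^\vee}[\log L]=J(S)$. Finally, $\E[e^\eta]\le\sum_i\E[\bar L_i]=\sum_i\E_{F_i}[L_i^2]<\infty$.
\end{IEEEproof}

The \emph{ranking rule} is Algorithm~\ref{alg} with this design, for an experiment that maximizes $J(S)$.

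\subsection{Randomized Designs}

\begin{lemma}
\label{lem:random}
For every $0<\mu<I^*$, there is a design of rate $\mu$.
\end{lemma}

\begin{IEEEproof}
Use the sets $\mathcal P',\mathcal Q'$ from Lemma~\ref{lem:basic}. For a probability vector $w$ and continuous real functions $\phi_S$ on $[0,\infty]^S$, put
$$\Phi(P,Q;w,\phi)=\sum_Sw_S\bigl(\E_Q[\phi_S]+1-\E_P[e^{\phi_S}]\bigr).$$
By the Donsker--Varadhan formula, its supremum over $(w,\phi)$ is $\max_SD(Q_S\|P_S)$.

The function $\Phi$ is affine and continuous in $(P,Q)$ on a compact convex set. Any convex combination of two functions $\Phi(\cdot\,;w,\phi)$ is dominated by a third. To see this, mix the vectors $w$, take the correspondingly weighted averages of the $\phi_S$, and use convexity of the exponential. Under these conditions, Fan's minimax theorem \cite{fan} allows the minimum and supremum to be exchanged. Hence some $(w,\phi)$ satisfies $\Phi\ge\mu$ on all of $\mathcal P'\times\mathcal Q'$.

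Let $M=\max_{P\in\mathcal P'}\sum_Sw_S\E_P[e^{\phi_S}]$ and $\Lambda_S=\exp\{\phi_S((L_i)_{i\in S})\}/M$. Then (i) holds, $\log\Lambda$ is bounded, and
$$\E_Q[\log\Lambda]\ge\sum_Sw_S\E_Q[\phi_S]+1-M\ge\mu.$$
\end{IEEEproof}

\subsection{Example}

Suppose that $F_i=\mathcal N(0,1)$ and $\bar G_i=\mathcal N(\theta_i,1)$ with $\theta_i>0$, as in the numerical example of \cite{lb2}. The sensor with the largest $\theta_i$ can be garbled into each of the others. Thus $J(S)=\max_{i\in S}\theta_i^2/2$, and reading several sensors adds nothing in the worst case.

Sensors whose profiles cross do help each other. Let $X^1$ and $X^2$ be bits whose means change from $1/4$ to $1/2$ and from $3/4$ to $1$, respectively. Their divergences are about $0.144$ and $0.288$. Here $T_2=[0,1)$ and $T_1=[1,\infty)$, so
$$\Lambda_{\{1,2\}}=X^1+X^2,\qquad J(\{1,2\})=\tfrac12\log2\approx0.347.$$
The usual product $L_1L_2$ violates (i): its pre-change mean is $10/9$ when $X^1\le X^2$ almost surely.

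\section{Robust Optimality}
\label{sec:opt}

We begin with a lower bound that holds for every $\gamma$.

\begin{theorem}
\label{thm:lower}
Let $(P,Q)$ attain $I^*$. There is a $\delta>0$ such that every policy with $\E_\infty^P[\tau]\ge\gamma$ satisfies
$$\WADD_{P,Q}(\Psi)\ge\frac{\log(\delta\gamma)-1}{I^*}.$$
\end{theorem}

\begin{IEEEproof}
Put $D_S=D(Q_S\|P_S)$, $\rho_S=\E_P[(dQ_S/dP_S)^{1/2}]$, and
$$\delta=\min_{S\in\cS}\{(I^*-D_S)+(1-\rho_S)\}.$$
This is positive, because $\rho_S=1$ implies $D_S=0$. Let $d=\WADD_{P,Q}(\Psi)$. Truncating $\tau$ does not increase $d$, so it suffices to prove $I^*d\ge\log(\delta\E_\infty[\tau])-1$ for bounded $\tau$.

Let $R_n$ be the likelihood ratio of the reading at time $n$, with $R_n=1$ when idle. Set $Y_0=\xi_0=1$, $\xi_n=(1-Y_{n-1}R_n)^+$, and $Y_n=Y_{n-1}R_n+\xi_n\ge1$. Then
$$Y_n=\sum_{\nu=1}^{n+1}\xi_{\nu-1}R_\nu\cdots R_n,\qquad y:=\E_\infty[Y_\tau]=\E_\infty\sum_{n=0}^\tau\xi_n.$$
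A change of measure, as in \cite{moustakides}, gives
\begin{equation}
\label{eq:mous}
\E_\infty\sum_{n=0}^{\tau-1}Y_n=\sum_{\nu\ge1}\E_\nu[\xi_{\nu-1}(\tau-\nu+1)^+]\le d\,\E_\infty\sum_{n=0}^{\tau-1}\xi_n\le dy.
\end{equation}

Let $\psi(x)=x\log x+\sqrt x$. For $x\ge1$ and an experiment $S$ with likelihood ratio $R$,
$$\E_P[\psi(xR)]-\psi(x)=xD_S-(1-\rho_S)\sqrt x\le I^*x-\delta.$$
Also, $\psi(1)-\psi(x)\le2(1-x)$ for $0\le x\le1$. Summing up to $\tau$, and using Jensen's inequality and \eqref{eq:mous}, we get
$$y\log y\le\E_\infty[\psi(Y_\tau)]\le I^*dy-\delta\E_\infty[\tau]+2y.$$
Therefore $I^*d\ge\log y+\delta\E_\infty[\tau]/y-2\ge\log(\delta\E_\infty[\tau])-1$.
\end{IEEEproof}

Next we verify the constraints and bound the delay of the algorithm.

\begin{theorem}
\label{thm:upper}
Take a design of rate $\mu$, $A=\log\gamma>0$, and $N\ge[(1-e^{-\mu/2})\min_S\beta_S]^{-1}$. Then Algorithm~\ref{alg} satisfies the constraints in \eqref{eq:prob}, and
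$$\sup_{(P,Q)}\WADD_{P,Q}\le\frac{\log\gamma}{\mu}+K_0,$$
where $K_0$ depends only on $\mu$, $K$, and $N$.
\end{theorem}

\begin{IEEEproof}
Before the change, $e^{Z_k}$ is a nonnegative supermartingale. Each test therefore raises an alarm with probability at most $e^{-A}$, which gives $\E_\infty^P[\tau]\ge\gamma$. A test survives $k$ steps with probability at most $e^{-k\mu/2}$, even with the alarm disabled. Its mean length is thus at most $(1-e^{-\mu/2})^{-1}$. The renewal reward theorem gives the POR constraints.

For the delay, consider the post-change steps of one test. The test may already have made $k\ge0$ steps, in which case $Z_k\ge k\mu/2\ge0$. Let $T$ be its remaining length. Its increments dominate those of a random walk $Z'_j=\eta_1+\dots+\eta_j$, with $\eta_j$ as in (ii). Hence $T\le\sigma:=\inf\{j:Z'_j>A\}$, and abandonment implies $Z'_T<T\mu/2$.

By (ii) and a Taylor expansion, there are $s>0$ and $\kappa<1$, depending only on $\mu$ and $K$, such that $\E[e^{-s(\eta-\mu/2)}]\le\kappa$. It follows that $\mathsf P(Z'_j<j\mu/2)\le\kappa^j$. The maximal inequality for supermartingales, applied from $j=1$, shows that abandonment has probability at most $\kappa$.

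Lorden's overshoot inequality \cite{lorden70} gives $\E[Z'_\sigma-A]\le\E[(\eta^+)^2]/\E[\eta]\le2K/\mu$. By Wald's identity,
$$\mu\E[T]\le\E[Z'_T]\le A\,\mathsf P(\text{this test raises the alarm})+\frac{2K}\mu+\frac\mu2\sum_{j\ge1}j\kappa^j.$$
These bounds hold conditionally on any past. Now sum over the successive tests. Their expected number is at most $1/(1-\kappa)$, at most one raises the alarm, and each is preceded by at most $N$ idle slots. This proves the delay bound.
\end{IEEEproof}

\begin{theorem}
\label{thm:opt}
For every menu and all fixed positive budgets, as $\gamma\to\infty$,
$$V(\gamma)=\frac{\log\gamma}{I^*}(1+o(1)).$$
Among policies that read only the sensors of a fixed nonempty $S\in\cS$, the optimal delay is $\log\gamma/J(S)+O(1)$, attained with the score \eqref{eq:fused}. In particular, the ranking rule is first-order optimal if and only if $I^*=J^*$, and its delay is then $V(\gamma)+O(1)$.
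\end{theorem}

\begin{IEEEproof}
For the first claim, combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with Lemma~\ref{lem:random}, and let $\mu\uparrow I^*$. For the second, apply Theorem~\ref{thm:lower} to the sensors in $S$ and the menu of all subsets of $S$. The constant for that menu is $J(S)$ by Lemma~\ref{lem:basic}(a). Lemma~\ref{lem:fused} and Theorem~\ref{thm:upper} give the matching upper bound. The last claim follows from these statements and Theorem~\ref{thm:lower}.
\end{IEEEproof}

\section{Optimality of Ranking the Experiments}
\label{sec:rank}

Both proofs in this section use the following binary pairs. For $r\ge0$, let $\mathcal E_r$ be a bit that equals $1$ with probability $1/\max(2,1+r)$ before the change, and with $1+r$ times that probability after it. Its likelihood ratio takes the values $1+r$ and $(1-r)^+$. These move apart as $r$ grows, so its profile increases with $r$. Its divergence $k(r)$ satisfies
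\begin{equation}
\label{eq:k}
k(r)=\sum_{n\ge1}\frac{r^{2n}}{2n(2n-1)}\le r^2\log2\quad(r\le1),\qquad k(r)=\log(1+r)\quad(r\ge1).
\end{equation}

\subsection{The Menus for Which Ranking Is Optimal}

The \emph{graph} of a menu joins $i$ and $j$ when $\{i,j\}\in\cS$. A \emph{gem} is a path on four vertices together with a fifth vertex adjacent to all four. A graph is \emph{Ptolemaic} if it has no induced cycle of length at least four and no induced gem \cite{howorka}. We do not require it to be connected.

\begin{theorem}
\label{thm:ptol}
For a menu $\cS$, the following are equivalent.
\begin{itemize}
\item[(a)] $I^*=J^*$ for all sensors satisfying Assumptions~\ref{a1} and~\ref{a2}.
\item[(b)] $\cS$ is the family of all cliques of a Ptolemaic graph.
\end{itemize}
If (b) fails, then $I^*>J^*$ for some sensors with finite alphabets and singleton families $\mathcal G_i$.
\end{theorem}

\begin{IEEEproof}[Proof that (b) implies (a)]
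We first show that, for maximal cliques $M,M',M''$, the sets $M\cap M'$ and $M\cap M''$ are nested or disjoint. Otherwise, there are
$$x\in(M\cap M')\setminus M'',\qquad y\in M\cap M'\cap M'',\qquad z\in(M\cap M'')\setminus M'.$$
By maximality, some $a\in M'$ is not adjacent to $z$, and some $b\in M''$ is not adjacent to $x$. These five vertices are distinct. If $a$ and $b$ are adjacent, then $a,x,z,b$ is an induced cycle. If not, they form a gem with $y$. Both cases are excluded.

Let $\mathcal T$ consist of the singletons and the nonempty sets $M'\cap M''$, where $M'=M''$ is allowed. If such a set lies in a maximal clique $M$, it equals $M\cap M'$ or $M\cap M''$, because these two sets are nested. Hence the members of $\mathcal T$ inside any one maximal clique are pairwise nested or disjoint.

For each $T\in\mathcal T$ we construct a pair of laws of $X^T$ with profile $C_T$, consistent with the pairs of all members of $\mathcal T$ contained in $T$. For $T=\{i\}$, take $(F_i,\bar G_i)$. For larger $T$, proceed by induction on size. The maximal members of $\mathcal T$ strictly contained in $T$ partition $T$. Take one observation with profile $C_T$, and garble it, with independent noise, into the pair already constructed for each block. This is possible by (F2). The joint profile is at most $C_T$ by (F2), and at least $C_i$ for every $i\in T$. It therefore equals $C_T$. Consistency holds because each smaller member lies within a block.

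The graph is chordal. Its maximal cliques can thus be ordered so that each meets the union of its predecessors within a single predecessor \cite{lauritzen}. Each such intersection is empty or belongs to $\mathcal T$, so the constructed laws agree on it. Go through the cliques in this order, drawing the new coordinates from their conditional law given the intersection. Doing this separately before and after the change gives an environment with $D(Q_M\|P_M)=J(M)$ for every maximal clique $M$. By data processing, $I^*\le J^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof that (a) implies (b)]
Suppose that (b) fails, and let $M_1,\dots,M_n$ be the maximal members of $\cS$. We construct sensors for which all $J(M_j)$ are equal, but cannot be attained in one environment.

\emph{Step 1: basic sensors.} Let a cell $c\in\{1,2,3,4\}$ be uniform before the change and have probabilities $(8,3,5,0)/16$ after it. A basic sensor of \emph{type} $H$ reports $\one\{c\le h\}$ for each $h\in H$. We use only the types $\varnothing,\{1\},\{2\},\{3\}$, and $\{2,3\}$. For these types the profile is
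\begin{equation}
\label{eq:lines}
\max\bigl\{0,\ 1-s,\ \max_{h\in H}\ell_h(s)\bigr\},\qquad
\ell_1(s)=\frac{8-4s}{16},\quad\ell_2(s)=\frac{11-8s}{16},\quad\ell_3(s)=\frac{16-12s}{16}.
\end{equation}
Step 4 assigns a type $H_i$ to each sensor. Put $H(S)=\bigcup_{i\in S}H_i$, and let $J_0(S)$ be the quantity \eqref{eq:J} for the basic sensors. All their likelihood ratios are at most $2$, so $J_0(S)\le\log2$.

\emph{Step 2: equalizing the experiments.} Choose a positive probability vector $(\chi_0,\dots,\chi_n)$ such that $\chi_0\log2\le\chi_jk(1/2)$ for all $j\ge1$. Let $\pi$ be the probability vector proportional to $(5^{-j}\chi_j)$. Then $\lambda_j:=\chi_j/\pi_j=5^j\lambda_0$. Choose $\epsilon_j\in[0,1/2]$ with
$$\chi_jk(\epsilon_j)=\chi_0J_0(M_j).$$
Sensor $i$ reports a label $j$, with law $\pi$ before the change and $\chi$ after it, followed by a further reading. For $j=0$, this reading is a basic sensor of type $H_i$. For $j\ge1$, it is constant if $i\in M_j$ and is $\mathcal E_{\epsilon_j}$ otherwise. This specifies only the marginal laws of each sensor.

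If $C_{i,j}$ is the profile of the further reading, then $C_i(t)=\sum_j\chi_jC_{i,j}(t/\lambda_j)$. The term $j=0$ depends on $i$ only for $t\in(0,2\lambda_0)$, and a term $j\ge1$ only for $t\in(\lambda_j/2,3\lambda_j/2)$. These intervals are disjoint, so the maximum over $i\in S$ can be taken term by term. For $j\ne l$, the set $M_l$ contains a sensor outside $M_j$. The chain rule for divergence now gives
$$J(M_l)=D(\chi\|\pi)+\chi_0J_0(M_l)+\sum_{j\ge1,\,j\ne l}\chi_jk(\epsilon_j)=D(\chi\|\pi)+\sum_{j\ge1}\chi_jk(\epsilon_j).$$
Thus $J(M_l)=J^*$ for every $l$. Suppose, for a contradiction, that $I^*=J^*$. By Lemma~\ref{lem:basic}, there is then an environment $(P,Q)$ in which every maximal member $M$ has $Q_M\ll P_M$ and profile $C_M$.

\emph{Step 3: two constraints on this environment.} For $h\in H_i$, let $A_h^i$ be the event that sensor $i$ either reports a label $j\ge1$, or reports label $0$ and $c\le h$. For $t=\lambda_0s$ with $0<s<2$, put $a(t)=\sum_{j\ge1}(\chi_j-t\pi_j)$. Then
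\begin{equation}
\label{eq:band}
Q(A_h^i)-tP(A_h^i)=a(t)+\chi_0\ell_h(s),\qquad
C_M(t)=a(t)+\chi_0\max\bigl\{0,1-s,\max_{h\in H(M)}\ell_h(s)\bigr\}.
\end{equation}
All inclusions below are almost sure under both $P$ and $Q$.

\emph{Constraint 1. If $H(M)\subseteq\{1,2\}$ or $H(M)\subseteq\{2,3\}$, then $A_h^i\subseteq A_{h'}^{i'}$ whenever these events are defined, $i,i'\in M$, and $h\le h'$.}

In the first case, $\ell_1$ attains the maximum in \eqref{eq:band} on $(3/4,2)$, and $\ell_2$ on $(5/8,3/4)$, whenever they are present. In the second case, $\ell_2$ does so on $(5/4,11/8)$, and $\ell_3$ on $(0,5/4)$. Let $L=dQ_M/dP_M$. An event that attains the profile at $t$ lies between $\{L>t\}$ and $\{L\ge t\}$. Each $A_h^i$ does this on an interval of $t$, so it equals a set $\{L>t\}$. Such sets are nested. The order of nesting follows because $P(A_h^i)$ depends only on $h$ and increases with $h$.

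\emph{Constraint 2. The sensors of one maximal member $M$ cannot supply events $A_1\subseteq A_2\subseteq A_3$, where each $A_h$ is some $A_h^i$.}

Indeed, at $t=\lambda_0$, the event $A=A_1\cup(A_3\setminus A_2)$ would satisfy
$$Q(A)-tP(A)=a(t)+\chi_0\frac{4+4-3}{16}>a(t)+\chi_0\frac4{16}=C_M(t).$$

\emph{Step 4: assigning the types.} Since (b) fails, one of the following three cases occurs. Sensors that are not mentioned receive type $\varnothing$.

\emph{Case 1: the graph has an induced cycle $v_1,\dots,v_l$ with $l\ge4$.} Give type $\{1\}$ to $v_1$, type $\{2\}$ to $v_2,\dots,v_{l-1}$, and type $\{2,3\}$ to $v_l$. Each edge of the cycle lies in a maximal member that contains no other vertex of the cycle. Constraint 1 yields
$$A_1^{v_1}\subseteq A_2^{v_2}=\dots=A_2^{v_l}\subseteq A_3^{v_l}.$$
A maximal member containing $v_1$ and $v_l$ now violates Constraint 2.

\emph{Case 2: some clique is not in $\cS$.} Take a minimal such clique $W$. It has at least three vertices, and we choose $v_1,v_2,v_3\in W$. A maximal member containing $W\setminus\{v_j\}$ exists and omits $v_j$. The argument of Case 1 therefore applies with $l=3$.

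\emph{Case 3: every clique is in $\cS$, and there is an induced gem.} Let its path be $v,x,z,v'$ and its fifth vertex be $y$. Give $x,y,z$ the types $\{1\},\{2\},\{3\}$. A maximal member containing $\{v,x,y\}$ omits $z$, so $A_1^x\subseteq A_2^y$. One containing $\{y,z,v'\}$ omits $x$, so $A_2^y\subseteq A_3^z$. One containing $\{x,y,z\}$ then violates Constraint 2.

Each case gives a contradiction. Hence $I^*>J^*$.
\end{IEEEproof}

\begin{remark}
Condition (b) holds if sensors are read one at a time, if all can be read together, or if the permitted pairs form a forest. In particular, it holds for the audio--video menu of \cite{lb2}. It fails for the menu of all sets of at most $k$ sensors when $2\le k<m$. For the sensors constructed above, Theorem~\ref{thm:opt} shows that a randomized design has strictly smaller first-order delay than every fixed experiment.
\end{remark}

\subsection{A Universal Bound on the Loss from Ranking}

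Making the sensors independent shows that $I^*\le kJ^*$ when experiments contain at most $k$ sensors. The next theorem removes the dependence on $k$.

\begin{theorem}
\label{thm:univ}
There is one environment $(P,Q)$ such that, for every set $S$ of sensors,
\begin{equation}
\label{eq:univ}
J(S)\le D(Q_S\|P_S)\le\min\bigl\{14J(S),\ J(S)+\log(2+J(S))+\tfrac32\bigr\}.
\end{equation}
Consequently, for every menu, the ratio of the worst-case delay of the ranking rule to $V(\gamma)$ converges to
$$\frac{I^*}{J^*}\le\min\Bigl\{14,\ 1+\frac{\log(2+J^*)+3/2}{J^*}\Bigr\}.$$
\end{theorem}

\begin{IEEEproof}
We dominate each sensor by a mixture of the pairs $\mathcal E_r$, with a mixing variable shared by all sensors. Because these pairs are totally ordered, a set of sensors will then carry only the information of its strongest bit. The strengths are chosen by a maximal function of Hardy--Littlewood type.

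\emph{Step 1: the strengths.} Let $\mathcal R_i$ be the set of points $(p,q)=(F_i(A),\bar G_i(A))$ with $q>p$, as $A$ ranges over events. At each such point $0<p<1$. Define
$$r(p,q)=\frac{q-p}{\min(p,1-p)},\qquad
u(p,q)=\begin{cases}\max(2p,q),&p\le1/2,\\ 2(1-p),&p>1/2,\end{cases}$$
and, for $0<u<1$,
$$r_i(u)=\sup\{r(p,q):(p,q)\in\mathcal R_i,\ u(p,q)\ge u\},\qquad\sup\varnothing=0.$$
Each $r_i$ is nonincreasing. Fix a nonempty $S$, and put
$$r_S=\max_{i\in S}r_i,\qquad W(x)=|\{u:r_S(u)>x\}|,\qquad c(t)=C_S(t)-(1-t)^+.$$
Then $W(x)$ is at most the supremum of $u(p,q)$ over the points of $\bigcup_{i\in S}\mathcal R_i$ with $r(p,q)>x$. Consider such a point, for $x>0$.

If $p\le1/2$, then $q>(1+x)p$. For $0<t<1+x$, the inequality $C_S(t)\ge q-tp$ bounds both $p$ and $q/(1+x)$ by $C_S(t)/(1+x-t)$. Hence
\begin{equation}
\label{eq:weak}
u(p,q)\le\frac{\max(2,1+x)\,C_S(t)}{1+x-t}.
\end{equation}
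If $p>1/2$, then $x<1$ and $1-q<(1-x)(1-p)$. For $t=1-x/2$, we get $c(t)\ge t(1-p)-(1-q)\ge(1-p)x/2$.

Taking $t=1+x/2$ in \eqref{eq:weak} and combining the two cases,
\begin{equation}
\label{eq:W}
W(x)\le\begin{cases}\dfrac4x\,[c(1+x/2)+c(1-x/2)],&0<x<1,\\[2mm]
\dfrac{2(1+x)}x\,c(1+x/2),&x\ge1.\end{cases}
\end{equation}
In particular, $W(x)\to0$ as $x\to\infty$, so every $r_i(u)$ is finite.

\emph{Step 2: the environment.} Let $U$ be uniform on $(0,1)$ both before and after the change. Given $U=u$, sort all sensors by decreasing $r_i(u)$. Generate bits $B_i$ with laws $\mathcal E_{r_i(u)}$, obtaining each from its predecessor by garbling. The kernels solve linear systems in two unknowns and can be chosen measurably in $u$. Given $U$, the first bit belonging to $S$ is sufficient for all bits belonging to $S$. Thus $(U,(B_i)_{i\in S})$ has divergence
$$\Delta_S=\int_0^1k(r_S(u))\,du.$$

We claim that $(U,B_i)$ has profile at least $C_i$. Take $(p,q)\in\mathcal R_i$. On the event $\{U\le u(p,q)\}$ we have $r_i(U)\ge r(p,q)$, so we can garble $B_i$ into a bit $B$ with laws $\mathcal E_{r(p,q)}$. If $p\le1/2$, the event $\{U\le u(p,q),B=1\}$ has probability $p$ before the change and $q$ after it. If $p>1/2$, the complement of $\{U\le u(p,q),B=0\}$ has these probabilities. The profile is therefore at least $q-tp$. Points with $q\le p$ satisfy $q-tp\le(1-t)^+$, so the claim follows.

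By (F2), we can garble each $(U,B_i)$ into $(F_i,\bar G_i)$, using independent noise. The resulting environment does not depend on $S$, and it satisfies $D(Q_S\|P_S)\le\Delta_S$ for every $S$.

\emph{Step 3: the two estimates.} Write $J=J(S)$. By \eqref{eq:k} and Fubini's theorem,
\begin{equation}
\label{eq:layer}
\Delta_S\le2\log2\int_0^1xW(x)\,dx+\int_1^\infty\frac{W(x)}{1+x}\,dx.
\end{equation}
Substituting \eqref{eq:W} gives
$$\Delta_S\le16\log2\int_{1/2}^{3/2}c(t)\,dt+2\int_{3/2}^\infty\frac{c(t)}{t-1}\,dt.$$
On $[1/2,1]$ we have $16\log2\le14/t$, and on $[3/2,\infty)$ we have $2/(t-1)\le6/t$. On $[1,3/2]$, both $c(t)$ and $1/t$ are nonincreasing. Chebyshev's integral inequality gives
$$16\log2\int_1^{3/2}c(t)\,dt\le\frac{8\log2}{\log(3/2)}\int_1^{3/2}\frac{c(t)}t\,dt\le14\int_1^{3/2}\frac{c(t)}t\,dt.$$
Hence $\Delta_S\le14J$.

For the second estimate, the first term of \eqref{eq:layer} is at most $\log2$, since $W\le1$. For $x\ge1$, apply \eqref{eq:weak} with $t=\theta(1+x)$, where $\theta=1/(2+J)$. This gives $W(x)\le C_S(\theta(1+x))/(1-\theta)$. Using $C_S\le1$ on $[2\theta,1]$, we obtain
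\begin{align*}
\Delta_S&\le\log2+\frac1{1-\theta}\int_{2\theta}^\infty\frac{C_S(t)}t\,dt\\
&\le\log2+\Bigl(1+\frac1{1+J}\Bigr)\bigl(J+\log(1+J/2)\bigr)\le J+\log(2+J)+\tfrac32.
\end{align*}
The lower bound in \eqref{eq:univ} is Lemma~\ref{lem:basic}(a). The statement about delays follows by maximizing over $S\in\cS$ and applying Theorem~\ref{thm:opt}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We studied robust QCD with experiment design when sensors are modeled individually and their dependence is unknown. Ranking the experiments by worst-case information is first-order optimal for all sensor laws exactly when the menu is the family of cliques of a Ptolemaic graph. For other menus, the worst cases of different experiments can be incompatible, and a randomized design can exploit this. The gain is at most a factor of $14$, and the factor tends to one as the sensors become strong.

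Two quantitative questions remain. Our results place the best universal factor in $(1,14]$ but do not identify it. Also, when $I^*>J^*$, we have determined the minimax delay only to first order.

\end{document}
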